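# BOUNDING THE NUMBER OF TRIALS IN ROAD PRICING WITH UNKNOWN DEMAND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how many pricing trials a road authority needs in order to secure a given share of the first-best welfare when travel demand is elastic and unknown. Link cost functions are known, separable, strictly increasing, convex and differentiable. Users have a common value of time, and each trial posts nonnegative tolls and reveals the equilibrium link flows. We give a link-by-link scheme that, after $K$ trials, identifies tolls losing at most a fraction $20/K$ of the optimal welfare, whatever the network, the demand and the steepness of the costs. This order is optimal. For each $K$ there is a tree network on which every scheme, even a randomized one that knows the network, loses an expected fraction of at least $1/(30000(K+1))$ for some linear demand functions. For polynomial costs with nonnegative coefficients and degree at most $p$, the loss bound of our scheme decreases geometrically with ratio $p/(p+1)$.

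**Keywords:** congestion pricing, trial-and-error, elastic demand, efficiency loss, lower bound

## 1. INTRODUCTION

Marginal-cost tolls maximize social welfare in a congested network, but computing them requires the demand functions, which are seldom known. Trial-and-error pricing avoids this requirement: the authority posts tolls, counts the traffic and revises the tolls. Li (2002) and Wang and Yang (2012) studied bisection procedures for a single road. Yang et al. (2004) proved that a scheme based on successive averages converges in general networks. Later work allowed other step sizes (Han and Yang, 2009), approximate cost functions (Han et al., 2010) and users who are still adjusting their routes (Ye et al., 2015; Maheshwari et al., 2024).

These convergence theorems concern the limit of infinitely many trials, whereas an authority can change its tolls only a limited number of times. For this reason Yang, Xu and Heydecker (2010) bounded the efficiency loss of the inexact tolls in place when the experiment stops. Their bound is evaluated after the flows have been observed, and it does not say when the loss will become small. This leads to our question: *what share of the first-best welfare can be promised in advance, if only $K$ trials are allowed?*

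It is not obvious that any share can be promised. With elastic demand, the price of anarchy is unbounded even for linear costs (Chau and Sim, 2003; Yang et al., 2010). We show in Example 1 that, for any fixed $K$, successive averaging can lose almost all the welfare in each of its first $K$ trials. Finite bounds are known in related models. Bhaskar et al. (2014), Roth et al. (2016) and Cui et al. (2024) learn tolls when the cost functions are unknown, and Jalota et al. (2023) do so when users' preferences are unknown. Roth et al. (2017) and Ji et al. (2017) learn welfare-maximizing prices for buyers with unknown valuations. Those bounds depend on the size of the instance or on regularity constants. To our knowledge, no bound on the relative welfare loss is available that is uniform over networks, demands and convex costs.

We show that, in the standard model with known convex link costs, nonnegative tolls and exactly observed equilibria, the best uniform bound has order $1/K$. Thus $\Theta(1/\varepsilon)$ trials are sufficient, and in the worst case necessary, to secure a share $1-\varepsilon$ of the optimal welfare. The scheme that achieves this replaces the congestion externality by a version that may rise only a limited number of times faster than travel time, and it relaxes the limit at each trial.

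Several ingredients of the analysis are known. The dual function is standard, and Ji et al. (2017) use it to learn prices. Our observable bound on the loss is built from the link quantities of Yang et al. (2010). The modified externality is a one-sided Lipschitz envelope (see Rockafellar and Wets, 1998), and it enforces a relative smoothness condition in the sense of Bauschke et al. (2017) and Lu et al. (2018). The weights are those of the Frank–Wolfe method (Jaggi, 2013), and the rescaling of flows in Lemma 2 follows an idea of Roughgarden and Tardos (2002). The lower bound follows the general plan of limiting what each query reveals (Nemirovski and Yudin, 1983).

Section 2 sets out the model. Section 3 presents the scheme and bounds its loss, first for general convex costs and then for polynomial costs. Section 4 proves the lower bound, and Section 5 concludes.

## 2. PRICING TRIALS WITH ELASTIC DEMAND

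### 2.1 Equilibria and the Measure of Loss

Consider a finite directed network with link set $A$ and a set $W$ of origin-destination (OD) pairs. Let $\Omega$ be the cone of pairs $(v,d)$ of link flows and OD demands generated by nonnegative path flows. We make two assumptions throughout.

* Each travel time function $t_a:[0,\infty)\to[0,\infty)$ is strictly increasing, convex and differentiable.
* Each inverse demand, or benefit, function $B_w$ is continuous and non-increasing on $(0,\infty)$ and integrable at zero.

Write $T_a(v_a)=v_at_a(v_a)$ for the total travel time on link $a$. The externality $e_a(v_a)=v_at_a'(v_a)$ is continuous and non-decreasing. The user benefit is $U(d)=\sum_w\int_0^{d_w}B_w$.

Given tolls $u\ge0$ in time units, a user equilibrium (UE) solves

$$\max_{(v,d)\in\Omega}\; U(d)-\sum_{a\in A}\int_0^{v_a}\big(t_a(s)+u_a\big)\,ds. \tag{1}$$

A solution exists and its link flows are unique. We call $c_a=t_a(v_a)+u_a$ the *price* of link $a$. Let $S(u)$ be the social welfare $U(d)-\sum_aT_a(v_a)$ at UE. Let $S^{so}$ be its maximum over $\Omega$, attained at the system optimum $(v^{so},d^{so})$. We assume $S^{so}>0$ and measure the relative efficiency loss by

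$$\phi(u)=1-S(u)/S^{so}. \tag{2}$$

A *trial* posts tolls $u\ge 0$ and observes the UE link flows. A *scheme with $K$ trials* chooses each trial in the light of the earlier ones, and finally recommends tolls $\hat u\ge0$. It knows the network and the cost functions, but not the benefit functions.

### 2.2 An Observable Bound on the Loss

Define the consumer surplus, the conjugate link cost and the dual function by

$$\sigma(c)=\sup_{(v,d)\in\Omega}\{U(d)-c\cdot v\},\qquad \psi_a(c_a)=\max_{y\ge0}\{c_ay-T_a(y)\},\qquad F(c)=\sigma(c)+\sum_a\psi_a(c_a).$$

Since $(0,0)\in\Omega$, we have $\sigma\ge0$. By the optimality conditions of (1), a UE attains the supremum in $\sigma(c)$ at its own prices $c$. Hence

$$S(u)=\sigma(c)+u\cdot v,\qquad \sigma(c')\ge\sigma(c)+v\cdot(c-c')\quad\text{for all }c'. \tag{3}$$

The system optimum is a UE for the tolls $e_a(v_a^{so})$. Let $c^{so}$ and $R^{so}$ be its prices and toll revenue. As $c^{so}_a=T_a'(v^{so}_a)$,

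$$R^{so}=\sum_a\psi_a(c_a^{so}),\qquad S^{so}=\sigma(c^{so})+R^{so}\ge R^{so}. \tag{4}$$

For a trial with tolls $u$, flows $v$ and prices $c$, put

$$G_a(v_a,c_a)=T_a(v_a)+\psi_a(c_a)-v_ac_a,\qquad g(u)=\sum_aG_a(v_a,c_a). \tag{5}$$

The term $G_a$ is the optimal value of problem (12) in Yang et al. (2010). It can be computed from the toll and the count on link $a$.

**Lemma 1** *For every trial, $S(u)\le S^{so}\le F(c)=S(u)+g(u)$. In particular, $\phi(u)\le g(u)/S^{so}$.*

**Proof:** We have
$$S^{so}=[U(d^{so})-c\cdot v^{so}]+\sum_a[c_av_a^{so}-T_a(v_a^{so})]\le F(c).$$
The equality follows from (3), since $G_a(v_a,c_a)=\psi_a(c_a)-u_av_a$. ■

It therefore suffices to produce one trial with a small value of $g$. The usual scheme does not do this within any uniform number of trials.

**Example 1** The scheme of Yang et al. (2004), as run in Yang et al. (2010), charges the externality at a target flow. The first target is the untolled flow. After $k$ trials, the target is the mean of the $k$ flows observed in them.

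Take one link with $t(v)=v^p$ and $B\equiv1$. The first toll is $p$, and it empties the road. No flow exceeds 1, so the target after $k$ trials is at most $1-1/k$, and the next toll is at most $p\exp(-p/k)$. Welfare here equals revenue, so it is at most $p\exp(-p/K)$ in each of the first $K$ trials. Meanwhile $S^{so}=p(p+1)^{-1-1/p}$ tends to 1 as $p\to\infty$. Thus, for every fixed $K$, the worst-case loss of this scheme is 100%.

## 3. UPPER BOUND ON THE EFFICIENCY LOSS

### 3.1 The Capped Externality and the Pricing Scheme

We omit the link index when only one link is involved. For $L\ge0$, define the *capped externality*

$$e_L(v)=\min_{0\le z\le v}\big\{e(z)+L\,[t(v)-t(z)]\big\}. \tag{6}$$

It follows $e$ as closely as it can while rising at most $L$ times as fast as $t$. Note that $e_0=0$, and that $e_L\le e_{L'}\le e$ for $L\le L'$. Put

$$m_L=t+e_L,\qquad T_L(v)=\int_0^vm_L(s)\,ds,\qquad \psi_L(c)=\max_{y\ge0}\{cy-T_L(y)\}.$$

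Then $T_L\le T_{L'}\le T$ and $\psi_L\ge\psi_{L'}\ge\psi$ for $L\le L'$. The next lemma shows that the error caused by the cap is of order $1/L$ for every convex $t$.

**Lemma 2** *Let $L\ge0$ and $\lambda=L/(L+1)$. Then:*

(i) $0\le e_L(v)-e_L(x)\le L[t(v)-t(x)]$ *for* $0\le x\le v$;

(ii) $e_L(v)\ge L[t(v)-t(\lambda v)]$;

(iii) $T(v)-T_L(v)\le v\,e_L(v)/L$ *if* $L>0$;

(iv) $\psi_L\le\dfrac{2L+2}{2L+1}\,\psi$.

**Proof:** (i) A minimizer in (6) for $x$ is feasible for $v$, which gives the upper bound. For the lower bound, let $z$ be a minimizer for $v$. If $z\le x$, it is feasible for $x$, and so $e_L(x)\le e_L(v)$. Otherwise $e_L(x)\le e(x)\le e(z)\le e_L(v)$.

(ii) For $z\le v$, convexity gives
$$L[t(z)-t(\lambda v)]\le L[t(z)-t(\lambda z)]\le L(1-\lambda)zt'(z)\le e(z).$$
Add $L[t(v)-t(z)]$ to both ends and minimize over $z$.

(iii) and (iv) Integrating (ii) and applying Jensen's inequality, we obtain
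$$T_L(v)\ge(L+1)\int_{\lambda v}^vt(s)\,ds\ge v\,t(\rho v),\qquad \rho=\frac{1+\lambda}{2}=\frac{2L+1}{2L+2}.$$
Since $\rho\ge\lambda$, it follows that $T(v)-T_L(v)\le v[t(v)-t(\lambda v)]$, and (ii) gives (iii). It also follows that $cy-T_L(y)\le[c\rho y-T(\rho y)]/\rho$ for all $y\ge0$, which gives (iv). ■

By (i), $m_L$ is continuous and increases strictly from $t(0)$ to infinity. Its inverse is therefore defined for all $c\ge t(0)$, and $\psi_L'(c)=m_L^{-1}(c)$ there. Every observed price lies in this range.

**Capped-Externality Pricing Scheme:** Let $L_k=(k-1)/2$. Trial 1 has no tolls. For $k\ge2$, let $c^{k-1}=t(v^{k-1})+u^{k-1}$ be the price of a link in trial $k-1$. On each link separately, find the target flow $y^k$ and the toll $u^k$ from

$$t(y^k)+e_{L_k}(y^k)=c^{k-1},\qquad u^k=e_{L_k}(y^k). \tag{7}$$

After $K$ trials, recommend the tolls $\hat u$ of a trial with the smallest value of $g$.

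Rule (7) takes the price that users last paid and divides it again between travel time and toll. It uses neither the topology of the network nor the value of $K$.

### 3.2 Progress Made by One Trial

Define $G_L(v,c)=T_L(v)+\psi_L(c)-vc$. As a function of $c$, it is convex and nonnegative, and it vanishes at $c=m_L(v)$. The following inequalities hold whatever flow appears on the link.

**Lemma 3** *Let $L>0$, $y\ge0$, $u=e_L(y)$ and $\bar c=t(y)+u$. For any $v\ge0$, put $c=t(v)+u$ and $\Delta=G_L(v,\bar c)-G_L(v,c)$. Then*

$$0\le G_L(v,c)\le L\Delta, \tag{8}$$

$$G(v,c)\le3L\Delta+\frac{2uv}{L}+v(c-\bar c). \tag{9}$$

**Proof:** If $v=y$, all terms in (8) vanish. Otherwise, by Lemma 2(i),
$$\theta=\frac{c-\bar c}{m_L(v)-\bar c}=\frac{t(v)-t(y)}{m_L(v)-m_L(y)}\in\Big[\frac1{L+1},1\Big].$$
Since $c=(1-\theta)\bar c+\theta m_L(v)$, convexity gives $G_L(v,c)\le\frac{L}{L+1}G_L(v,\bar c)$. This is (8).

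From $\psi\le\psi_L$, (8) and Lemma 2(iii),

$$G(v,c)\le G_L(v,c)+T(v)-T_L(v)\le L\Delta+v\,e_L(v)/L. \tag{10}$$

If $v\ge y$, then $e_L(v)\le u+L(c-\bar c)$ by Lemma 2(i), and (9) follows.

If $v<y$, then $e_L(v)\le u$, and by (10) it suffices to show

$$v(\bar c-c)\le2L\Delta+uv/L. \tag{11}$$

*Case 1: $\lambda y\le v<y$.* By Lemma 2(ii), $\bar c-c\le t(y)-t(\lambda y)\le u/L$, which gives (11).

*Case 2: $v<\lambda y$, or equivalently $v<L(y-v)$.* Let $s=(1-r)c+r\bar c$ with $0\le r\le1$, and let $x=m_L^{-1}(s)$. Then $x\le y$, so
$$t(x)=s-e_L(x)\ge s-u=(1-r)t(v)+rt(y)\ge t\big(v+r(y-v)\big).$$
Hence $x-v\ge r(y-v)$, and
$$\Delta=\int_c^{\bar c}\big(m_L^{-1}(s)-v\big)\,ds\ge\tfrac12(y-v)(\bar c-c)\ge\frac{v(\bar c-c)}{2L}.$$
This again gives (11). ■

We now return to the network. Let $F_L(c)=\sigma(c)+\sum_a\psi_{a,L}(c_a)$, and put
$$\delta_k=F_{L_k}(c^k)-S^{so}.$$
By Lemma 1, $\delta_k\ge0$. For $k\ge2$, Lemma 3 applies to each link with $L=L_k$, $\bar c=c^{k-1}_a$ and $v=v^k_a$. Let $\Delta_k$ be the sum of the resulting values of $\Delta$.

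**Lemma 4** *The scheme satisfies*

$$\Delta_k\le\delta_{k-1}-\delta_k\quad(k\ge2),\qquad\qquad \delta_k\le\frac{2R^{so}}{k+1}\quad(k\ge1). \tag{12}$$

**Proof:** Write $L=L_k$. By (3), for any $c'$,

$$F_L(c')-F_L(c^k)\ge\sum_a\big[G_{a,L}(v_a^k,c_a')-G_{a,L}(v_a^k,c_a^k)\big]. \tag{13}$$

Taking $c'=c^{k-1}$ and using $F_{L_k}\le F_{L_{k-1}}$ proves the first inequality.

Next take $c'=c^{so}$. By Lemma 2(iv) and (4), $F_L(c^{so})\le S^{so}+R^{so}/k$. Since $G_{a,L}\ge0$, (13) yields
$$\delta_k\le R^{so}/k+\sum_aG_{a,L}(v_a^k,c_a^k).$$
For $k=1$ the sum is zero, because $c^1=m_0(v^1)$ on each link. Thus $\delta_1\le R^{so}$. For $k\ge2$, (8) bounds the sum by $L_k\Delta_k\le L_k(\delta_{k-1}-\delta_k)$. Rearranging,
$$k(k+1)\delta_k\le(k-1)k\,\delta_{k-1}+2R^{so}.$$
By induction, $k(k+1)\delta_k\le2kR^{so}$. ■

### 3.3 Bound with General Convex Link Cost Functions

Lemma 4 says that the prices are nearly optimal for the dual problem. This alone does not imply high welfare, because users may pay those prices in delay rather than in tolls, as they do in Example 1. Inequality (9) supplies the missing step.

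**Theorem 1** *Under the assumptions of Section 2.1, for every network and every $K\ge2$, the capped-externality scheme satisfies*

$$\phi(\hat u)\le\frac{g(\hat u)}{S^{so}}\le\frac{20}{K},\qquad\qquad \sum_{k=1}^K\phi(u^k)\le6+7\ln K. \tag{14}$$

**Proof:** Put $r_k=S^{so}-\sigma(c^k)$. By (3), $0\le u^k\cdot v^k\le r_k\le S^{so}$ and $v^k\cdot(c^k-c^{k-1})\le r_k-r_{k-1}$. Summing (9) over the links and using (12), we have for $k\ge2$

$$g(u^k)\le\tfrac32(k-1)(\delta_{k-1}-\delta_k)+\frac{4r_k}{k-1}+r_k-r_{k-1}. \tag{15}$$

Multiply (15) by $k-1$ and sum over $k=2,\dots,K$. Summation by parts bounds the terms in $\delta$ by
$$\tfrac32\sum_{k=1}^{K-1}(2k-1)\delta_k\le3S^{so}\sum_{k=1}^{K-1}\frac{2k-1}{k+1}\le\Big(6(K-1)-\tfrac92\Big)S^{so}.$$
In the last step, the first fraction equals $1/2$ and the others are below 2. The terms in $r$ add up to
$$-r_1+3\sum_{k=2}^{K-1}r_k+(K+3)r_K\le\big(4(K-1)+1\big)S^{so}.$$
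Therefore $\sum_{k=2}^K(k-1)g(u^k)\le10(K-1)S^{so}$. The weights sum to $K(K-1)/2$, so $g(\hat u)\le20S^{so}/K$. Lemma 1 completes the first claim.

Summing (15) without weights gives
$$\sum_{k=2}^Kg(u^k)\le\tfrac32\sum_{k=1}^{K-1}\delta_k+4(1+\ln K)S^{so}+S^{so}\le(5+7\ln K)S^{so}.$$
Since $\phi(u^1)\le1$, the second claim follows. ■

**Remark 1** The second bound in (14) measures the cost of the experiment itself. If each trial lasts one period, the total welfare forgone is at most that of $6+7\ln K$ periods at the system optimum.

### 3.4 Bound with Polynomial Link Cost Functions

When the costs have bounded degree, the cap eventually stops binding and the same scheme converges faster.

**Theorem 2** *In addition to the assumptions of Section 2.1, suppose that $p\,t_a-e_a$ is non-decreasing on every link for some positive integer $p$. This holds for polynomials with nonnegative coefficients and degree at most $p$. Then every trial $k\ge2p+1$ satisfies*

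$$g(u^k)\le\Big(\frac p{p+1}\Big)^{k-2p-1}R^{so},\qquad\text{and hence}\qquad\phi(u^k)\le\Big(\frac p{p+1}\Big)^{k-2p-1}. \tag{16}$$

**Proof:** For $L\ge p$, the function $e-Lt$ is non-increasing, so the minimum in (6) is attained at $z=v$ and $e_L=e$. For $k\ge2p+1$ we have $L_k\ge p$. We may therefore apply (8) with $L=p$, and $F_{L_k}=F$. Lemmas 1 and 4 give
$$\delta_k\le g(u^k)\le p\Delta_k\le p(\delta_{k-1}-\delta_k).$$
Thus $\delta_k\le\frac p{p+1}\delta_{k-1}$ and $g(u^k)\le p\,\delta_{k-1}$. Finally, $p\,\delta_{2p}\le R^{so}$ by (12). ■

**Example 2** For a BPR (Bureau of Public Roads) function $t(v)=t^0+\alpha v^p$, we have $e_L=\min\{L,p\}(t-t^0)$. Rule (7) becomes

$$u^{k+1}=\min\Big\{\frac k{k+2},\,\frac p{p+1}\Big\}\,\big[u^k+t(v^k)-t^0\big]. \tag{17}$$

The new toll is a fraction of the old toll plus the observed delay. For $p=4$, the fractions are $1/3,\,1/2,\,3/5,\dots$ until they reach $4/5$. Once the fraction is constant, (17) is the Δ-tolling rule of Sharon et al. (2017), with delay multiplier $p$ and smoothing weight $1/(p+1)$.

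**Remark 2** Theorem 2 also has a fixed-demand form. Take $U=0$ and let $\Omega$ be the set of flows meeting the given demands. The proof of the first inequality in (16) does not use $\sigma\ge0$, so it remains valid. Moreover $e_a\le p\,t_a$, so $R^{so}$ is at most $p$ times the minimum total travel time. For $k\ge2p+1$, the total travel time in trial $k$ is therefore at most $1+p\,(p/(p+1))^{k-2p-1}$ times the minimum. Theorem 1 does use $\sigma\ge0$, and we claim it only for elastic demand.

## 4. LOWER BOUND FOR ALL PRICING SCHEMES

An authority that knows the network might hope to do much better by coordinating its tolls. We now show that the order $1/K$ cannot be improved, even when users have no route choice.

**Theorem 3** *For every $K\ge1$ there is a tree network, with $O(K)$ links and monomial costs of degree $O(K\ln(K+1))$, with the following property. For every scheme with $K$ trials and nonnegative tolls, randomized or not, there are strictly decreasing linear benefit functions for which*

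$$\mathbb E\,\phi(\hat u)\ge\frac1{30000\,(K+1)}. \tag{18}$$

In the construction, many OD pairs share one bottleneck, and the optimum gives a small share of it to a large number of them. A pair receives a small positive share only if its tolls are nearly right. If they are too high, the pair stays at home. If they are too low, it takes more than half of the bottleneck. Each trial can therefore observe only a few new pairs.

### 4.1 The Network and Its Equilibria

Let
$$n=100(K+1),\qquad p=\lceil100\,n\ln(1000n)\rceil,\qquad\eta=\frac1{1000n}.$$
The bottleneck, link $0$, leads from node $o$ to a hub $h$. From $h$ there are $n$ branches. Branch $j$ consists of link $a_j$ followed by link $b_j$. The costs are
$$t_0(v)=t_{a_j}(v)=v^p,\qquad t_{b_j}(v)=v^n/n.$$
Each branch has two OD pairs.

* The *local* pair travels over $a_j$ and $b_j$. Its demand is $x_j$ and its benefit function is $1-\eta x_j$.
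* The *through* pair travels over $0$ and $a_j$. Its demand is $z_j$ and its benefit function is $\beta_j-\eta z_j$.

The only unknowns are $\beta_1,\dots,\beta_n$, which we draw independently and uniformly from $[-\frac12,\frac12]$. A through pair with $\beta_j\le0$ never travels.

Fix tolls $u\ge0$. Let $q=u_0+(\sum_jz_j)^p$ and $c_j=u_{a_j}+(x_j+z_j)^p$ be the equilibrium prices of links $0$ and $a_j$. The UE conditions are

$$c_j+u_{b_j}+x_j^n/n+\eta x_j\ge1,\quad\text{with equality if }x_j>0, \tag{19}$$

$$c_j+q+\eta z_j\ge\beta_j,\quad\text{with equality if }z_j>0. \tag{20}$$

Let $\tilde x_j$ be the unique solution of (19) when $z_j$ is held at zero, and put $\tilde c_j=u_{a_j}+\tilde x_j^{\,p}$. These numbers depend only on the tolls, and they satisfy $\tilde x_j\le1$ and $\tilde c_j\ge0$.

**Lemma 5** (i) *If $\beta_j\le\tilde c_j+q$, then $z_j=0$.* (ii) *At most one branch satisfies $\beta_j>\tilde c_j+q+2/n$.*

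**Proof:** (i) Suppose $c_j<\tilde c_j$. Then $x_j<\tilde x_j$, so $\tilde x_j$ is positive and satisfies (19) with equality. The left side of (19) at the equilibrium is then below 1, which is impossible. Hence $c_j\ge\tilde c_j$. If $z_j>0$, (20) now gives $\beta_j>\tilde c_j+q$.

(ii) Suppose $z_j\le1/2$. If $x_j=0$, then $c_j\le u_{a_j}+2^{-p}\le\tilde c_j+1/n$. If $x_j>0$, applying (19) to $x_j$ and then to $\tilde x_j$ gives $c_j\le1-u_{b_j}\le\tilde c_j+1/n+\eta$. In both cases, (20) gives $\beta_j\le\tilde c_j+q+2/n$.

A branch satisfying the inequality in (ii) therefore has $z_j>1/2$. For such a branch, (20) gives $(\sum_iz_i)^p\le\beta_j\le1/2$, so $\sum_iz_i<1$. There cannot be two of them. ■

### 4.2 Information Revealed by the Trials

Fix a deterministic scheme, and regard its recommendation as trial $K+1$. We describe an observer who learns at least as much as the scheme does. For this observer, each branch is either *hidden* or *exposed*. Initially all branches are hidden, and an exposed branch stays exposed.

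Once the tolls of a trial are chosen, the observer goes through the levels
$$\ell=\tfrac12,\ \tfrac12-\tfrac2n,\ \tfrac12-\tfrac4n,\ \dots,\ 0.$$
At each level it asks, for each hidden branch in turn, whether $\beta_j>\tilde c_j+\ell$. If the answer is yes, the branch is exposed and the observer learns $\beta_j$. After the second exposure of the trial, the observer completes the current level and the next one, if there is one, and stops. If there is no second exposure, it stops after level 0.

**Lemma 6** (i) *Every branch that is hidden at the end of a trial has $z_j=0$ in that trial. The link flows are determined by the tolls and the exposed values.* (ii) *The expected number of branches exposed in one trial is at most 10.*

**Proof:** (i) Let $\ell^*$ be the last level completed. We claim that $q\ge\ell^*$. This is clear if $\ell^*=0$. Otherwise two branches satisfy $\beta_j>\tilde c_j+\ell^*+2/n$, and the claim follows from Lemma 5(ii).

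Every hidden branch thus has $\beta_j\le\tilde c_j+\ell^*\le\tilde c_j+q$, so $z_j=0$ by Lemma 5(i). The same flows satisfy (19) and (20) when all hidden $\beta_j$ are replaced by zero. By uniqueness of the equilibrium, they are determined by the tolls and the exposed values.

(ii) By (i) and induction, the tolls and the questions are determined by the earlier answers and exposed values. Given this information, a hidden $\beta_j$ is uniform on $[-\frac12,\tau_j]$, where $\tau_j$ is the minimum of $\frac12$ and the thresholds already put to branch $j$. All thresholds are nonnegative, so this conditional density is at most 2.

At level $\frac12$ the answer is always no. A question at a lower level follows a no for a threshold that was higher by $2/n$. Its conditional probability of a yes is therefore at most $4/n$. At most $2n$ questions follow the second exposure, so the expected number of exposures is at most $2+2n\cdot4/n=10$. ■

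### 4.3 Welfare Lost on the Hidden Branches

Social welfare equals $\sum_jf_{\beta_j}(x_j,z_j)-(\sum_jz_j)^{p+1}$, where
$$f_\beta(x,z)=x+\beta z-\frac\eta2(x^2+z^2)-(x+z)^{p+1}-\frac{x^{n+1}}n .$$
Let $M(\beta)$ be the maximum of $f_\beta$ over $x,z\ge0$. Since $f_\beta\le(x+z)-(x+z)^{p+1}\le1$, we have $S^{so}\le n$.

**Lemma 7** (i) $S^{so}\ge\sum_jM(\beta_j)-(3/4)^p$. (ii) *If $\beta\ge1/4$, then $M(\beta)-f_\beta(x,0)\ge0.024/n$ for all $x\ge0$.*

**Proof:** (i) Let $(x,z)$ maximize $f_\beta$, with $z>0$. The first-order condition in $z$ gives $(p+1)(x+z)^p\le1/2$, so $x+z<1$. The condition in $x$ then gives $\frac{n+1}nx^n\ge\frac12-\eta$. As $n\ge200$, this implies $x^n>0.49>\exp(-3/4)$. Hence $x\ge1-\frac3{4n}$ and $z\le\frac3{4n}$. Choosing a maximizer on every branch therefore puts a flow of at most $3/4$ on the bottleneck, which proves (i).

(ii) For every $x\ge0$,
$$f_\beta(x,0)\le x-\frac{x^{n+1}}n\le\frac n{n+1}\le1-\frac{0.995}n .$$
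Now take $x=1-0.25/n$ and $z=0.24/n$. Then $x^{n+1}\le\exp(-1/4)<0.779$ and $(x+z)^{p+1}\le\exp(-p/(100n))\le0.001/n$. The term in $\eta$ is at most $0.001/n$, and $\beta z\ge0.06/n$. Hence
$$M(\beta)\ge1-\frac{0.25-0.06+0.001+0.001+0.779}n=1-\frac{0.971}n .$$
Subtracting the two bounds proves (ii). ■

**Proof of Theorem 3:** Let $J$ be the set of branches with $\beta_j\ge1/4$ that are still hidden after trial $K+1$. By Lemma 6(ii),
$$\mathbb E|J|\ge n/4-10(K+1)=0.15\,n.$$
By Lemma 6(i), these branches carry no through traffic under $\hat u$. Lemma 7 therefore gives
$$\mathbb E\big[S^{so}-S(\hat u)\big]\ge\frac{0.024}n\,\mathbb E|J|-(3/4)^p\ge0.0036-(3/4)^p\ge\frac1{300}.$$
Since $0<S^{so}\le n$, we obtain $\mathbb E\,\phi(\hat u)\ge1/(300n)$.

This holds for every deterministic scheme, and so also after averaging over the random choices of a randomized one. Consequently some fixed vector $(\beta_1,\dots,\beta_n)$ satisfies (18). ■

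Combining Theorems 1 and 3 answers the question of Section 1.

**Theorem 4** *Let $\Phi(K)$ be the infimum, over all schemes with $K$ trials, of the worst-case expected loss over all instances satisfying the assumptions of Section 2.1. For $K\ge2$,*
$$\frac1{30000\,(K+1)}\le\Phi(K)\le\frac{20}K .$$

**Remark 3** For polynomial costs with nonnegative coefficients and degree at most $p$, Theorem 2 reaches a loss $\varepsilon$ in $O(p\ln(2/\varepsilon))$ trials. Since $p+1$ acts as a condition number, one might expect an accelerated scheme to need only $O(\sqrt p\,\ln(2/\varepsilon))$. Theorem 3 rules this out. Its instances have $p=O(K\ln K)$ and need more than $K$ trials for an $\varepsilon$ of order $1/K$. Hence no uniform bound $O(p^\gamma\ln(2/\varepsilon))$ with $\gamma<1$ is possible for this class. The instances use two different exponents, so the argument does not cover networks whose links all have the same exponent.

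## 5. CONCLUSIONS

We have determined, up to a constant factor, the share of the first-best welfare that may still be lost after $K$ pricing trials with known convex link costs and unknown elastic demand. The worst-case loss has order $1/K$. It is achieved by a scheme that updates each link separately, and no scheme with nonnegative tolls improves this order, even with full knowledge of the network. For polynomial costs with nonnegative coefficients, the same scheme converges geometrically at a rate that depends only on the degree.

The analysis assumes a common value of time, separable costs and exact observation of equilibria. Within this model, three questions remain open: 1) the best constant in Theorem 4, where our two bounds are far apart; 2) whether the last trial of the scheme, rather than the selected one, satisfies a uniform $O(1/K)$ bound for general convex costs; and 3) the exact joint dependence on $p$ and $\varepsilon$ for polynomial costs.
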